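# How Fast Can a Learned Optimizer Be? The Exact Rate on Gaussian LASSO and a Gradient-Only Model That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning to optimize (L2O) seeks solvers that outperform hand-crafted algorithms on a distribution of problems. The best attainable speed has been unknown even on the field's standard benchmark, LASSO with a fresh Gaussian matrix in each instance. We determine it in the proportional high-dimensional limit. Let $\rho<1$ be the limiting number of nonzero solution coefficients per measurement. First, we prove that every optimizer using $K$ gradients has objective gap at least $c_0\rho^K$, whatever its architecture, features, memory or training. Second, we give a coordinate-wise, gradient-only model with one history vector whose gap is at most $C\rho^K$. No amount of learning can therefore save more than a constant number of iterations over this model, at any accuracy. The model keeps the optimal rate out of distribution when the initial point is shifted or the objective is translated. With one extra gradient, it also does so when the signal and noise distributions change. The lower bound extends to smooth convex losses with separable convex regularizers whose state equations are solvable.

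## 1. Introduction

Learning to optimize (L2O) trains an iterative solver on sample problems. Black-box models let a recurrent network produce each update [3]. Unrolled models learn the weights of a classical algorithm [4]. Math-inspired models learn the step sizes and momenta of a proximal method [2]. Theory has supplied safeguards [5], generalization bounds [6] and training guarantees [7]. These results certify a given model, but they do not say how far it is from the best possible one.

Song et al. [1] study math-inspired L2O on in-distribution (InD) and out-of-distribution (OOD) problems. They propose removing the variable from the model's features and modeling history through gradients alone. The resulting model is fast and robust on Gaussian LASSO problems. Their analysis, however, assumes that the trained model equals gradient descent on InD problems. Three questions thus remain open. How fast can a learned optimizer be? Does the gradient-only restriction cost speed? Must the rate deteriorate under distribution shift?

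Sharp average-case rates are known for quadratics [10], as are lower bounds for arbitrary gradient algorithms on random least squares [11]. Both rely on the objective being quadratic. For sparse problems, the results of [8, 9] concern particular unrolled architectures.

The closest work concerns approximate message passing (AMP) [12], which converges to the LASSO solution [13]. Celentano, Montanari and Wu [15] and Montanari and Wu [16] prove that Bayes AMP is optimal among Lipschitz first-order methods for *estimating the signal*. Recent work treats polynomial estimators [17] and algorithmic thresholds in nonconvex empirical risk minimization [18]. These results do not determine how quickly the *optimization error* of a convex problem can vanish. To our knowledge, no sharp average-case linear rate was known for a non-quadratic problem of this kind.

We answer the three questions for Gaussian LASSO. Our contributions are as follows.

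1. We bound the progress of any optimizer by a scalar recursion with an explicit linear rate $\rho$ (Theorem 1). The optimizer need not be continuous, coordinate-wise or confined to a span of gradients. The bound applies to general losses and regularizers under Assumption 1, which we prove for LASSO.
2. For strongly convex regularizers and a known or absent signal, we show that the recursion gives exactly the smallest attainable distance to the minimizer for every $K$ (Theorem 2).
3. For LASSO with an unknown signal, we construct a gradient-only model with rate $\rho^K$ (Theorem 3). The optimal iteration count is therefore $\log(1/\varepsilon)/\log(1/\rho)+O(1)$.
4. We show that the two OOD triggers of [1] cost only an additive logarithmic number of iterations. A self-calibrating variant has the optimal rate for all signal and noise laws simultaneously (Theorem 4).

Sec. 2 gives the definitions, and Sec. 3 aligns an arbitrary optimizer with a virtual trajectory. Sec. 4 derives the lower bound, Sec. 5 presents the model, and Sec. 6 concludes. Proofs are in the supplementary material.

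*Notations:* On both $\mathbb R^m$ and $\mathbb R^n$ we use $\langle x,y\rangle=x^\top y/m$ and its norm $\|\cdot\|$. We let $n\to\infty$ with $m/n\to\delta\in(0,\infty)$ and all iteration counts fixed. We write $\bar{\mathbb E}=\delta^{-1}\mathbb E$. A term $o(1)$ has norm tending to zero in probability, and $x\approx y$ means $x=y+o(1)$. A random vector is *bounded* if its norm is at most a constant with probability tending to one. Scalar functions act coordinate-wise. The variables $Z,Z_1,Z_2$ are independent standard normals. Positive constants $c_0,C$ depend only on the problem distribution and may change between lines.

## 2. Definitions

### 2.1. Optimizee

We minimize
$$F(x)=f(x)+r(x)=\frac1m\sum_{i=1}^m\ell\big((\mathbf Ax)_i;b_i\big)+\frac1m\sum_{i=1}^n r(x_i).\tag{1}$$
The loss $\ell(\cdot;b)$ is convex with $L$-Lipschitz derivative, and the scalar regularizer $r$ is proper, closed and convex. In our inner product, $\nabla f(x)=\mathbf A^\top\ell'(\mathbf Ax)$.

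The matrix $\mathbf A$ has i.i.d. $N(0,1/m)$ entries. The signal $x^\natural$ has i.i.d. entries distributed as $X$, with $\gamma^2=\bar{\mathbb E}X^2<\infty$. The noise $w$ has i.i.d. entries distributed as $W$, with $\sigma^2=\mathbb EW^2<\infty$. These three objects are independent. The labels are $b_i=\chi((\mathbf Ax^\natural)_i,w_i)$, where $\chi$ is measurable and $|\ell'(0;\chi(p,w))|\le C(1+|p|+|w|)$.

*LASSO* is the case
$$\ell(p;b)=\tfrac12(p-b)^2,\qquad b=\mathbf Ax^\natural+w,\qquad r(x)=\lambda|x|,$$
with $\lambda>0$ and $\gamma^2+\sigma^2>0$. Noiseless data are allowed. Regularized logistic regression is also an instance of (1).

### 2.2. Optimizer

A *$K$-round optimizer* knows $b$ and the problem distribution. In each round it chooses $x$ and receives $\mathbf Ax$, then chooses $u$ and receives $\mathbf A^\top u$. After $K$ rounds it outputs $\hat x$. Its choices are arbitrary measurable functions of its observations and of independent randomness.

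One round suffices to evaluate $f$ and $\nabla f$. The randomness may include any number of independent training instances. The definition therefore covers every trained model that accesses a new instance through $K$ gradients. It does not cover networks whose weights were fitted to the test matrix itself.

An *informed* optimizer is also given $x^\natural$, $\mathbf Ax^\natural$ and $w$.

### 2.3. State Equations and the Rate

Let $M\sim N(0,\gamma^2)$ and $B=\chi(M,W)$, with $X,M,W,Z$ independent. For $a,c>0$, put $\eta=(a\,\mathrm{id}+\partial r)^{-1}$, and let $\psi(\xi)$ be the unique root $u$ of $u=\ell'(\xi-cu;B)$. On vectors, $\psi$ uses $b_i$ in coordinate $i$. With $Y=\mu X+\tau Z$ and $\Xi=\nu M+\omega Z$, the standard equations describing the minimizer [13, 19, 21] are
$$\begin{aligned}
c&=\bar{\mathbb E}\,\eta'(Y), & \nu\gamma^2&=\bar{\mathbb E}\,X\eta(Y), & \omega^2&=\bar{\mathbb E}(\eta(Y)-\nu X)^2,\\
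a&=\mathbb E\,\psi'(\Xi), & (a\nu-\mu)\gamma^2&=\mathbb E\,M\psi(\Xi), & \tau^2&=\mathbb E\,\psi(\Xi)^2.
\end{aligned}\tag{2}$$

**Assumption 1.** System (2) has a solution with $a,c,\tau,\omega>0$, and $F$ has a bounded minimizer $x^*$.

For $d\in[0,\tau^2]$ and $e\in[0,\omega^2]$, define
$$\begin{aligned}
\Phi_r(d)&=\bar{\mathbb E}\operatorname{Var}\big[\eta(\mu X+\sqrt{\tau^2-d}\,Z_1+\sqrt d\,Z_2)\mid X,Z_1\big],\\
\Phi_\ell(e)&=\mathbb E\operatorname{Var}\big[\psi(\nu M+\sqrt{\omega^2-e}\,Z_1+\sqrt e\,Z_2)\mid M,W,Z_1\big].
\end{aligned}$$
Each function measures the uncertainty left in an output when part of its input noise is hidden. We extend both as constants beyond their right endpoints. The recursion and its rate are
$$d_0=\tau^2,\qquad d_{k+1}=\Phi_\ell(\Phi_r(d_k)),\qquad \rho=\bar{\mathbb E}\,\eta'(Y)^2\cdot\mathbb E\,\psi'(\Xi)^2.\tag{3}$$
In statistical physics, $\rho<1$ is the de Almeida–Thouless stability condition. Its role in the convergence of AMP goes back to Bolthausen [14].

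**Lemma 1.** *Suppose Assumption 1 holds.*

*(a) Let $Y,Y'$ both equal $\mu X$ plus noise, where the two noises are centered, jointly Gaussian, independent of $X$ and of variance $\tau^2$. Put $d=\frac12\mathbb E(Y-Y')^2$. Then $\frac12\bar{\mathbb E}(\eta(Y)-\eta(Y'))^2$ is at most $d\,\bar{\mathbb E}\eta'(Y)^2$, and it equals $\Phi_r(d)$ if $d\le\tau^2$. The analogous statement holds for $\psi$.*

*(b) Both $\Phi_r$ and $\Phi_\ell$ are continuous and nondecreasing, with $\Phi_r\le\omega^2$ and $\Phi_\ell\le\tau^2$. Moreover, $0<\rho<1$, $0<d_{k+1}\le\rho d_k$ and $d_{k+1}/d_k\to\rho$.*

*Proof.* See Sec. 7.1. ∎

For LASSO, let $S_\theta$ denote soft thresholding at $\theta$, and set
$$R(t,\theta)=\big(\sigma^2+\bar{\mathbb E}(S_\theta(X+tZ)-X)^2\big)^{1/2},\qquad \beta(t,\theta)=\delta^{-1}\,\mathbb P(|X+tZ|>\theta).$$
The state equations reduce to
$$t_*=R(t_*,\theta_*),\qquad \theta_*\big(1-\beta(t_*,\theta_*)\big)=\lambda.\tag{4}$$

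**Lemma 2.** *Assumption 1 holds for LASSO, and also when $\lambda_2x^2$ with $\lambda_2>0$ is added to its regularizer. For LASSO, (4) has a unique positive solution, $\rho=\beta(t_*,\theta_*)$, and $d_k\ge c_0\rho^k$ for all $k$.*

*Proof.* See Sec. 7.2. ∎

In the usual asymptotic description of LASSO [13, 20], $\beta(t_*,\theta_*)$ is the number of nonzero coefficients divided by $m$.

### 2.4. InD and OOD Problems

An InD problem is drawn from the distribution for which the model was tuned. We consider three OOD changes:

1. a shift of the initial point;
2. a translation $F(\cdot+y)$ of the objective;
3. a change in the laws of $X$ and $W$.

The first two are the triggers used in [1]. In all three, the matrix remains Gaussian and independent of the change.

## 3. Gaussian Features and Virtual Trajectory

Song et al. compare an OOD trajectory with a well-understood InD trajectory. We also use a comparison trajectory. Ours runs *after* an arbitrary optimizer, on the same matrix, so both can be expressed in one family of Gaussian features.

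### 3.1. Gaussian Features

Consider an informed optimizer with $N$ rounds. By Gram–Schmidt, we may assume that round $k$ observes $\mathbf Aq_k$ and then $\mathbf A^\top p_k$, where $q_0,\dots,q_N$ and $p_1,\dots,p_N$ are orthonormal families. A query that is already in the current span is replaced by an arbitrary new direction. We take $q_0=x^\natural/\|x^\natural\|$ and $g_0=\mathbf Aq_0$, and omit both if $X=0$.

**Lemma 3.** *Using independent auxiliary randomness, the optimizer can generate standard Gaussian vectors $g_k\in\mathbb R^m$ and $h_k\in\mathbb R^n$ in the order $g_1,h_1,\dots,g_N,h_N$. Each is independent of everything preceding it, including its own query direction. Put*
$$\mathbf Gx=\sum_{k=0}^N\langle q_k,x\rangle g_k,\qquad \mathbf Hu=\sum_{k=1}^N\langle p_k,u\rangle h_k.$$
*For all bounded $x\in\operatorname{span}(q_k)$ and $u\in\operatorname{span}(p_k)$,*
$$\mathbf Ax\approx\mathbf Gx+\mathbf H^\top x,\qquad \mathbf A^\top u\approx\mathbf Hu+\mathbf G^\top u.\tag{5}$$

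*Proof.* See Sec. 7.3. The argument is the Gaussian conditioning method of [14, 22]. ∎

Let $h_0\in\mathbb R^n$ be one more standard Gaussian vector, drawn independently at the start. A *right row* is $(x^\natural_i,h_{0,i},\dots,h_{N,i})$. A *left row* is $((\mathbf Ax^\natural)_i,w_i,g_{1,i},\dots,g_{N,i})$. Their limit laws consist of $X$, respectively $(M,W)$, followed by independent standard normals.

**Lemma 4.** *Let $\phi_\kappa,\tilde\phi_\kappa$ be functions of a right row, indexed by a compact subset of a Euclidean space. Suppose their absolute values and their Lipschitz constants in $\kappa$ are at most $C(1+|\mathrm{row}|)$. Then*
$$\sup_\kappa\big|\langle\phi_\kappa,\tilde\phi_\kappa\rangle-\bar{\mathbb E}\,\phi_\kappa\tilde\phi_\kappa\big|=o(1).$$
*The same holds for left rows, with $\mathbb E$ in place of $\bar{\mathbb E}$.*

*Proof.* See Sec. 7.3. ∎

Since the convergence is uniform, $\kappa$ may depend on the entire run. Inside averages, the coordinates of $(\mathbf Hu,\mathbf Hu')$ therefore behave as centered Gaussians whose covariance is the Gram matrix of $(u,u')$. This holds however $u$ and $u'$ were computed.

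### 3.2. Virtual Trajectory

Let a $K$-round optimizer output $\hat x$. In round $K+1$ we query $\hat x$ and $\hat u=\ell'(\mathbf A\hat x)$. We then start from $x^1=\eta(\mu x^\natural+\tau h_0)$ and iterate
$$u^j=\psi(\mathbf Gx^j),\qquad y^j=\mu x^\natural-\mathbf Hu^j,\qquad x^{j+1}=\eta(y^j),\tag{6}$$
querying $x^j$ and $u^j$ in round $K+1+j$. Each expression uses only features that have already been generated. This is a stationary form of generalized AMP [23], used as a proof device as in [19]. Write $u^*=\ell'(\mathbf Ax^*)$.

**Lemma 5.** *Under Assumption 1, for every $j\ge1$,*
$$\langle x^j,x^\natural\rangle\approx\nu\gamma^2,\qquad \|x^j-\nu x^\natural\|\approx\omega,\qquad \|u^j\|\approx\tau,\tag{7}$$
*and $\|u^{j+1}-u^*\|\le Cd_j^{1/4}+o(1)$. If $r$ is strongly convex, then also $\|x^{j+1}-x^*\|\le Cd_j^{1/2}+o(1)$.*

*Proof.* See Sec. 7.4. ∎

## 4. The Convergence Limit of L2O

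### 4.1. Per-Iteration Limit

We measure how much of a vector lies outside the first $k$ queries:
$$D_k(u)=\operatorname{dist}^2\big(u,\operatorname{span}(p_1,\dots,p_k)\big),\qquad E_k(x)=\operatorname{dist}^2\big(x,\operatorname{span}(q_0,\dots,q_k)\big).$$

**Lemma 6.** *Under Assumption 1, for $0\le k\le K$ and $j\ge1$,*
$$E_{k+1}(x^{j+1})\ge\Phi_r\big(D_k(u^j)\big)-o(1),\qquad D_{k+1}(u^{j+1})\ge\Phi_\ell\big(E_{k+1}(x^{j+1})\big)-o(1).$$

*Proof.* See Sec. 7.5. ∎

The unqueried part of the dual solution multiplies Gaussian features that the optimizer has not seen. This creates a part of the primal solution that the next query cannot capture. The same happens in the other direction.

### 4.2. Multi-Iteration Limit

**Theorem 1.** *Under Assumption 1, every $K$-round optimizer, informed or not, satisfies*
$$F(\hat x)-F(x^*)\ge\frac{d_{K+1}}{2L}-o(1),$$
*where $d_K^{1/K}\to\rho$. If $r$ is strongly convex, it also satisfies $\|\hat x-x^*\|^2\ge\Phi_r(d_K)-o(1)$.*

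*In particular, for LASSO and with no further assumption,*
$$F(\hat x)-F(x^*)\ge c_0\rho^K-o(1).$$

*Proof.* See Sec. 7.6. ∎

The recursion cannot be improved within the class that it covers.

**Theorem 2.** *Suppose Assumption 1 holds and $r$ is strongly convex. There is an informed optimizer whose output after $K$ rounds satisfies*
$$\|\hat x-x^*\|^2=\Phi_r(d_K)+o(1)\qquad\text{for every }K.$$
*If $X=0$, this optimizer needs no side information.*

*Proof.* See Sec. 7.7. ∎

## 5. An Optimal Gradient-Only L2O Model

We now consider LASSO with an unknown signal. The model is
$$v_k=\nabla f(x_k)+\beta_kv_{k-1},\qquad x_{k+1}=\operatorname{prox}_{(\theta_k/\lambda)r}(x_k-v_k),\qquad\beta_0=0.\tag{8}$$
Its step is a function of the gradient, the implicit subgradient and a history vector built from gradients. This is the general gradient-only form proposed in [1]. It is also the AMP iteration of [12], with the Onsager correction written as gradient history.

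The new ingredient is the schedule. It uses the tuned pair $(t_*,\theta_*)$, the scalar functions $R$ and $\beta$, and the norm of the first gradient. Set
$$t_0^2=\frac{\|\nabla f(x_0)\|^2+\sigma^2}{1+1/\delta},$$
and then
$$\theta_k\in\operatorname*{arg\,min}_{\theta\in\{\theta_*,\ \theta_*t_k/t_*\}}\Big|\log\frac{R(t_k,\theta)}{t_*}\Big|,\qquad t_{k+1}=R(t_k,\theta_k),\qquad\beta_{k+1}=\beta(t_k,\theta_k).\tag{9}$$
Ties are broken arbitrarily.

The customary AMP threshold is proportional to $t_k$ [13]. It converges from any start, but its noise level can approach $t_*$ too slowly for the optimal rate. We prove that the constant threshold is always fast enough near $t_*$. Rule (9) inherits both properties.

**Lemma 7.** *There are $\rho_1<\sqrt\rho$ and $C$ with the following property. If $|\log(t_0/t_*)|\le\Lambda+1$ and $k_0=\lceil C(1+\Lambda)\rceil$, then*
$$|t_k-t_*|+|\theta_k-\theta_*|+|\beta_{k+1}-\rho|\le C\rho_1^{\,k-k_0}\qquad(k\ge k_0).$$
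*Moreover, $|\log(t_k/t_*)|$ is nonincreasing in $k$.*

*Proof.* See Sec. 7.8. ∎

**Theorem 3.** *Consider LASSO. Let $(x_0,x^\natural,w)$ be independent of $\mathbf A$, and suppose that with probability tending to one,*
$$e^{-\Lambda}t_*\le\big(\sigma^2+\|x_0-x^\natural\|^2\big)^{1/2}\le e^{\Lambda}t_*.$$
*For every $K>k_0=\lceil C(1+\Lambda)\rceil$, the model (8)–(9) uses $K$ gradients and satisfies*
$$F(x_K)-F(x^*)\le C\rho^{K-k_0}+o(1).$$
*The constant $C$ does not depend on $K$ or $\Lambda$. The same bound holds on a translated objective $F(\cdot+y)$ if $x_0+y$ satisfies the hypotheses on $x_0$.*

*Proof.* See Sec. 7.9. ∎

Thus a large shift or translation delays convergence by at most a multiple of the logarithm of its size, and it leaves the rate unchanged. Combining Theorems 1 and 3 gives the complexity of the benchmark.

**Corollary 1.** *Let $K^*(\varepsilon)$ be the least number of gradients with which some optimizer reaches LASSO objective gap $\varepsilon$ with probability tending to one. As $\varepsilon\to0$,*
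$$K^*(\varepsilon)=\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(1).$$
*The model (8)–(9), started at zero, needs at most $K^*(\varepsilon)+O(1)$ gradients.*

Variable features, longer histories, communication between coordinates and even knowledge of the signal can together save only $O(1)$ iterations. The same is true of knowledge of the signal and noise laws.

**Theorem 4.** *There is a single optimizer, given only $m$, $n$ and the regularizer, such that for every LASSO distribution and every $K$,*
$$F(\hat x)-F(x^*)\le C\rho^K+o(1)$$
*after $K$ gradients. Here $C$ and $\rho$ are those of the test distribution. The optimizer runs (8) with a schedule computed from two gradients.*

*Proof.* See Sec. 7.10. ∎

## 6. Conclusion

On Gaussian LASSO, the best rate of any learned optimizer equals the solution's sparsity per measurement. A gradient-only model attains this rate and remains rate-optimal under three kinds of distribution shift. The feature restriction proposed in [1] therefore costs nothing in rate on this benchmark.

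The results take the dimension to infinity before the iteration count. They give no guarantee for non-Gaussian matrices, and the calibration in Theorem 4 may need very large dimensions to be accurate. For logistic regression, the lower bound is conditional on Assumption 1, and we do not know whether gradient queries alone can attain it.

## References

[1] Q. Song, W. Lin, J. Wang, H. Xu. Towards robust learning to optimize with theoretical guarantees. CVPR, 2024. arXiv:2506.14263.

[2] J. Liu, X. Chen, Z. Wang, W. Yin, H. Cai. Towards constituting mathematical structures for learning to optimize. ICML, 2023.

[3] M. Andrychowicz et al. Learning to learn by gradient descent by gradient descent. NeurIPS, 2016.

[4] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. ICML, 2010.

[5] H. Heaton, X. Chen, Z. Wang, W. Yin. Safeguarded learned convex optimization. AAAI, 2023.

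[6] R. Sambharya, B. Stellato. Data-driven performance guarantees for classical and learned optimizers. arXiv:2404.13831.

[7] Q. Song, W. Lin, H. Xu. Learning provably improves the convergence of gradient descent. NeurIPS, 2025.

[8] J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. ICLR, 2019.

[9] P. Ablin, T. Moreau, M. Massias, A. Gramfort. Learning step sizes for unfolded sparse coding. NeurIPS, 2019.

[10] F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. ICML, 2020.

[11] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[12] D. Donoho, A. Maleki, A. Montanari. Message-passing algorithms for compressed sensing. PNAS, 2009.

[13] M. Bayati, A. Montanari. The LASSO risk for Gaussian matrices. IEEE Trans. Inf. Theory, 2012.

[14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. Commun. Math. Phys., 2014.

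[15] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

[16] A. Montanari, Y. Wu. Statistically optimal first order algorithms: A proof via orthogonalization. arXiv:2201.05101.

[17] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

[18] A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.

[19] D. Donoho, A. Montanari. High dimensional robust M-estimation: Asymptotic variance via approximate message passing. Probab. Theory Relat. Fields, 2016.

[20] L. Miolane, A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. Ann. Statist., 2021.

[21] F. Salehi, E. Abbasi, B. Hassibi. The impact of regularization on high-dimensional logistic regression. NeurIPS, 2019.

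[22] M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.

[23] S. Rangan. Generalized approximate message passing for estimation with random linear mixing. ISIT, 2011.

[24] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. Constr. Approx., 2008.

[25] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS, 2019.

# Supplementary Material

## 7. Proofs

We use two standard facts about $\mathbf A$, each valid with probability tending to one. Its operator norm is at most a constant. Also, for some $\epsilon_0>0$, every vector with at most $\lceil\epsilon_0m\rceil$ nonzero entries satisfies $\|\mathbf Ax\|\ge\|x\|/2$ [24].

### 7.1. Proof of Lemma 1

Given $X$, expand $Z\mapsto\eta(\mu X+\tau Z)$ in orthonormal Hermite polynomials. Let $\alpha_l$ be $\bar{\mathbb E}$ of the squared $l$-th coefficient. Then
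$$\sum_{l\ge1}l\alpha_l=\tau^2\,\bar{\mathbb E}\eta'(Y)^2,\qquad\sum_{l\ge1}\alpha_l=\bar{\mathbb E}\operatorname{Var}[\eta(Y)\mid X]\le\omega^2.$$
The noises of $Y$ and $Y'$ have correlation $1-d/\tau^2$. Mehler's formula gives
$$\tfrac12\bar{\mathbb E}(\eta(Y)-\eta(Y'))^2=\sum_{l\ge1}\alpha_l\big(1-(1-d/\tau^2)^l\big).$$
The inequality in (a) follows from $1-z^l\le l(1-z)$ on $[-1,1]$. If $d\le\tau^2$, the pair can be realized as conditionally independent copies given $(X,Z_1)$, so the sum equals $\Phi_r(d)$.

Hence $\Phi_r$ is continuous, nondecreasing and at most $\omega^2$, with slope $\bar{\mathbb E}\eta'(Y)^2$ at zero. This slope is positive because $c>0$. The same argument applies to $\psi$, using $a>0$. This gives $0<d_{k+1}\le\rho d_k$.

Finally, $0\le\eta'\le1/a$ and $0\le\psi'\le L/(1+cL)$. By (2),
$$\rho\le\frac ca\cdot\frac{aL}{1+cL}<1.$$
Thus $d_k\to0$, and the slopes at zero give $d_{k+1}/d_k\to\rho$. ∎

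### 7.2. Proof of Lemma 2

**Existence.** Let $r(x)=\lambda|x|+\lambda_2x^2$ with $\lambda_2\ge0$. Following the variational description in [20], consider on $L^2(X,Z)$ the convex continuous functional
$$J(x)=\tfrac12\big(T(x)-\bar{\mathbb E}Zx\big)_+^2+\bar{\mathbb E}\,r(x),\qquad T(x)=\big(\sigma^2+\bar{\mathbb E}(x-X)^2\big)^{1/2}.$$
Choose $z_0$ with $\bar{\mathbb E}Z^2\mathbf 1_{|Z|>z_0}\le1/4$. Then
$$\bar{\mathbb E}Zx\le z_0\,\bar{\mathbb E}|x|+\tfrac12(\bar{\mathbb E}x^2)^{1/2}.$$
On $\{J\le J(0)\}$, both $\bar{\mathbb E}|x|$ and $T(x)-\bar{\mathbb E}Zx$ are bounded above. So $T(x)$ is bounded there, in terms of $\delta$, $\lambda$ and an upper bound on $\gamma^2+\sigma^2$. In particular, $J$ has a minimizer $x$.

The bracket $T(x)-\bar{\mathbb E}Zx$ is positive at this minimizer. Otherwise $J((1-\epsilon)x)\le O(\epsilon^2)+(1-\epsilon)J(x)$, which forces $x=0$. But the bracket at zero is $T(0)>0$. Also $t=T(x)>0$, since $t=0$ would give $x=X$ and a zero bracket.

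Write the bracket as $at$ with $a>0$. The optimality condition is $0\in a(x-X-tZ)+\partial r(x)$, that is, $x=\eta(aX+atZ)$. Put $\mu=a$, $\tau=at$ and $c=\bar{\mathbb E}\eta'(Y)>0$. Stein's identity gives $\bar{\mathbb E}Zx=atc$, so $a(1+c)=1$ and $\psi(\xi)=a(\xi-B)$.

Define $\nu$ and $\omega$ by the first line of (2), with $\nu=0$ if $\gamma=0$. Then $\omega>0$, because $x$ depends on $Z$. The second line of (2) follows from
$$\Xi-B=(\nu-1)M+\omega Z-W,\qquad t^2=(\nu-1)^2\gamma^2+\omega^2+\sigma^2.$$
For LASSO, $\eta(y)=S_\theta(y/a)$ with $\theta=\lambda/a$. Thus $c=\beta(t,\theta)/a$, $a=1-\beta(t,\theta)$ and $\rho=\beta(t,\theta)$, and $(t,\theta)$ solves (4).

**Bounded minimizer.** The inequality $F(x^*)\le F(0)$ bounds both $\|\mathbf Ax^*\|$ and $Q=m^{-1}\sum_i|x_i^*|$. Split $x^*$ into its $\lceil\epsilon_0m\rceil$ largest entries $x'$ and the remainder $x''$. Then $\|x''\|^2\le Q^2/\epsilon_0$ and $\|x'\|\le2(\|\mathbf Ax^*\|+\|\mathbf Ax''\|)$. Both are bounded.

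**Uniqueness.** The error $S_{\alpha t}(X+tZ)-X$ is the projection of $-X$ onto $[t(Z-\alpha),t(Z+\alpha)]$. It is continuous in $t$ and is piecewise either constant or proportional to $t$. Therefore, for each $\alpha>0$,
$$R(t,\alpha t)\text{ is nondecreasing in }t,\qquad R(t,\alpha t)/t\text{ is strictly decreasing in }t.\tag{10}$$
Strictness holds because either $\sigma>0$, or with positive probability $-X$ is nonzero and interior to the interval.

Every positive solution of (4) gives a minimizer $S_\theta(X+tZ)$ of $J$, with bracket $\lambda t/\theta$. All minimizers have the same bracket, by strict convexity of the square. This determines $\alpha=\theta/t$, and (10) then determines $t$.

**Lower bound on $d_k$.** Call an input $y$ *active* if $|y|>\lambda$, so that $\eta'=a^{-1}\mathbf 1_{\mathrm{active}}$. Cauchy–Schwarz against $Z_2$ and Stein's identity give
$$\Phi_r(d)\ge\frac d{a^2}\,\bar{\mathbb E}\big[\mathbb P(\mathrm{active}\mid X,Z_1)^2\big].$$
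The expected square is the probability that two conditionally independent inputs are both active. Their midpoint has a density bounded uniformly in $d$ and is independent of their difference, which has variance $2d$. So exactly one of them is active with probability at most $C\sqrt d$.

Since $\Phi_\ell(e)=a^2e$, we obtain $d_{k+1}\ge d_k(\rho-C\sqrt{d_k})$. By Lemma 1, all $d_k$ are positive and $\sum_k\sqrt{d_k}<\infty$. Hence $d_k/\rho^k$ has a positive limit. ∎

### 7.3. Proofs of Lemmas 3 and 4

**Lemma 3.** At any time, let $\mathbf P$ and $\mathbf Q$ project onto the left and right directions whose answers have been received. Given the history, $\mathbf A-\mathbf P^\perp\mathbf A\mathbf Q^\perp$ is known, and $\mathbf P^\perp\mathbf A\mathbf Q^\perp$ is distributed as $\mathbf P^\perp\tilde{\mathbf A}\mathbf Q^\perp$ for an independent copy $\tilde{\mathbf A}$. This follows by induction. The history fixes the next direction, whose answer reveals one row or column of the remaining Gaussian block in a suitable orthonormal basis.

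With the projections taken just before the respective answers, define
$$g_k=\mathbf P^\perp\mathbf Aq_k+\mathbf P\tilde g_k,\qquad h_k=\mathbf Q^\perp\mathbf A^\top p_k+\mathbf Q\tilde h_k,$$
where $\tilde g_k,\tilde h_k$ are fresh standard Gaussian vectors. Each of $g_k,h_k$ is conditionally standard Gaussian, which proves the independence claim.

For $l<k$ we have $\langle p_l,\mathbf Aq_k\rangle=\langle h_l,q_k\rangle$, because $q_k$ is orthogonal to $q_0,\dots,q_l$. Hence
$$\mathbf Aq_k=g_k-\mathbf Pg_k+\sum_{1\le l<k}\langle h_l,q_k\rangle p_l.$$
The term $\mathbf Pg_k$ is $o(1)$, since $\mathbf P$ has bounded rank and is independent of $g_k$. For $l\ge k$, the coefficient $\langle h_l,q_k\rangle$ has law $N(0,1/m)$. This proves the first part of (5) for each $q_k$, and linearity extends it to the span.

Likewise,
$$\mathbf A^\top p_k=h_k-\mathbf Qh_k+\sum_{0\le l\le k}\langle g_l,p_k\rangle q_l,$$
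and the same estimates prove the second part. ∎

**Lemma 4.** Right rows are i.i.d. and square-integrable. Given $x^\natural$, left rows are i.i.d. Since $\|x^\natural\|\to\gamma$, their law converges in total variation and their squared norms are uniformly integrable. The weak law of large numbers therefore gives the claim for each fixed $\kappa$. Both the empirical average and the expectation are Lipschitz in $\kappa$ with a bounded constant, so a finite net gives uniformity. ∎

### 7.4. Proof of Lemma 5

The relations (7) follow by induction from Lemma 4 and (2).

The inputs of $x^1$ and $x^2$ have independent noises in the limit, because $h_0$ does not occur in $\mathbf H$. Lemmas 1 and 4 then give, inductively,
$$\tfrac12\|x^{j+1}-x^j\|^2\approx\Phi_r(d_{j-1}),\qquad\tfrac12\|u^{j+1}-u^j\|^2\approx d_j.$$

For $k\ge1$, Lemma 4 and Stein's identity give
$$\langle h_k,x^{j+1}\rangle\approx-c\langle p_k,u^j\rangle,\qquad\langle g_k,u^j\rangle\approx a\langle q_k,x^j\rangle.$$
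By (2), we also have $\langle g_0,u^j\rangle q_0\approx(a\nu-\mu)x^\natural$. Thus $\mathbf H^\top x^{j+1}\approx-cu^j$ and $\mathbf G^\top u^j\approx ax^j-\mu x^\natural$. Substituting into (5) yields
$$\mathbf Ax^{j+1}\approx\mathbf Gx^{j+1}-cu^j,\qquad\mathbf A^\top u^j\approx ax^j-y^j.$$

By definition, $u^{j+1}=\ell'(\mathbf Gx^{j+1}-cu^{j+1})$. Therefore
$$\|\ell'(\mathbf Ax^{j+1})-u^{j+1}\|\le Lc\sqrt{2d_j}+o(1).\tag{11}$$
Also $s=y^j-ax^{j+1}$ belongs to $\partial r(x^{j+1})$, and
$$\mathbf A^\top u^{j+1}+s\approx y^j-y^{j+1}=\mathbf H(u^{j+1}-u^j).$$
It follows that $\zeta=\nabla f(x^{j+1})+s\in\partial F(x^{j+1})$ has norm at most $C\sqrt{d_j}+o(1)$.

Cocoercivity of $\ell'$ and monotonicity of $\partial r$ give
$$L^{-1}\|\ell'(\mathbf Ax^{j+1})-u^*\|^2\le\langle\zeta,x^{j+1}-x^*\rangle\le C\sqrt{d_j}+o(1).$$
The last step uses (7) and the boundedness of $x^*$. Together with (11), this proves the bound on $u^{j+1}-u^*$. If $r$ is strongly convex, then $\|x^{j+1}-x^*\|\le C\|\zeta\|$. ∎

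### 7.5. Proof of Lemma 6

For $\kappa$ in a ball of $\mathbb R^N$, put
$$\eta_\kappa=\eta\Big(\mu x^\natural-\sum_{l=1}^N\kappa_lh_l\Big).$$
Let $\bar\eta_\kappa$ be its expectation over $h_{k+1},\dots,h_N$, and let $\Delta_\kappa=\eta_\kappa-\bar\eta_\kappa$.

Condition on everything preceding $h_{k+1}$. This fixes $q_0,\dots,q_{k+1}$. For fixed $\kappa$, the coordinates of $\Delta_\kappa$ are then independent and centered, with variance at most $|\kappa|^2/a^2$. So for $l\le k+1$, the inner product $\langle q_l,\Delta_\kappa\rangle$ has conditional variance at most $|\kappa|^2/(a^2m)$. It is Lipschitz in $\kappa$ with a bounded constant, and a finite net gives
$$\sup_\kappa|\langle q_l,\Delta_\kappa\rangle|=o(1)\qquad(l\le k+1).$$
Lemma 4 gives $\langle\bar\eta_\kappa,\Delta_\kappa\rangle\approx0$, also uniformly in $\kappa$.

Now take $\kappa_l=\langle p_l,u^j\rangle$. Then $\eta_\kappa=x^{j+1}$, $|\kappa|\approx\tau$ and $\sum_{l>k}\kappa_l^2=D_k(u^j)$. By Lemma 4, $\|\Delta_\kappa\|^2\approx\Phi_r(D_k(u^j))$.

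Let $x'$ be the projection of $x^{j+1}$ onto $\operatorname{span}(q_0,\dots,q_{k+1})$. It is bounded, so
$$E_{k+1}(x^{j+1})=\|\Delta_\kappa+\bar\eta_\kappa-x'\|^2\ge\|\Delta_\kappa\|^2+2\langle\Delta_\kappa,\bar\eta_\kappa-x'\rangle\approx\Phi_r(D_k(u^j)).$$

For the second inequality, apply the same argument to $\psi(\sum_{l\ge0}\kappa_lg_l)$ with $\kappa_l=\langle q_l,x^{j+1}\rangle$. The directions $p_1,\dots,p_{k+1}$ are fixed before $g_{k+2}$. By (7), $\kappa_0g_0\approx\nu\mathbf Ax^\natural$ and $\sum_{l\ge1}\kappa_l^2\approx\omega^2$. The hidden variance is $\sum_{l>k+1}\kappa_l^2=E_{k+1}(x^{j+1})$. ∎

### 7.6. Proof of Theorem 1

By (7), $D_0(u^j)\approx d_0$ for every $j$. Lemma 6 and the monotonicity and continuity of $\Phi_r,\Phi_\ell$ give by induction that, for $j\ge K+2$,
$$E_{K+1}(x^j)\ge\Phi_r(d_K)-o(1),\qquad D_{K+1}(u^j)\ge d_{K+1}-o(1).$$
The vectors $\hat x$ and $\hat u$ were queried in round $K+1$. Hence
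$$\|\hat x-x^j\|^2\ge E_{K+1}(x^j),\qquad\|\hat u-u^j\|^2\ge D_{K+1}(u^j).$$
Since $j$ can be any large constant, Lemma 5 yields $\|\hat u-u^*\|^2\ge d_{K+1}-o(1)$. For strongly convex $r$, it also yields the distance bound.

Finally, $-\nabla f(x^*)\in\partial r(x^*)$, and $\ell$ is convex and $L$-smooth. Thus
$$F(\hat x)-F(x^*)\ge f(\hat x)-f(x^*)-\langle\nabla f(x^*),\hat x-x^*\rangle\ge\frac1{2L}\|\hat u-u^*\|^2.$$
The remaining claims follow from Lemmas 1 and 2. ∎

### 7.7. Proof of Theorem 2

The optimizer replaces each nonlinearity by its conditional mean, in the spirit of incremental AMP [25]. Put $e_{k+1}=\Phi_r(d_k)$ and $\bar u^0=0$. Define coordinate-wise
$$\bar x^{k+1}=\mathbb E_Z\,\eta\big(\mu x^\natural-\mathbf H\bar u^k+\sqrt{d_k}\,Z\big),\qquad\bar u^{k+1}=\mathbb E_Z\,\psi\big(\mathbf G\bar x^{k+1}+\sqrt{e_{k+1}}\,Z\big).$$
Round $k$ queries $\bar x^k$ and $\bar u^k$. The output after $K$ rounds is $\bar x^{K+1}$.

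Append the virtual trajectory. We claim that for $k\le K$ and $j>k$,
$$\langle u^j-\bar u^k,\bar u^k\rangle\approx0,\qquad\|u^j-\bar u^k\|^2\approx d_k.$$
For $k=0$ this is (7). Suppose it holds for $k$. In the limit law of Lemma 4, $\mathbf Hu^j$ equals $\mathbf H\bar u^k$ plus independent noise of variance $d_k$. So $\bar x^{k+1}$ is the conditional mean of $x^{j+1}$ given $x^\natural$ and $\mathbf H\bar u^k$. Up to $o(1)$, the difference $x^{j+1}-\bar x^{k+1}$ is therefore orthogonal to both $x^\natural$ and $\bar x^{k+1}$, and its squared norm is $e_{k+1}$.

Consequently, in the limit law, $\mathbf Gx^{j+1}$ equals $\mathbf G\bar x^{k+1}$ plus noise of variance $e_{k+1}$. That noise is independent of $\mathbf G\bar x^{k+1}$ and of $(M,W)$. So $\bar u^{k+1}$ is the conditional mean of $u^{j+1}$, with residual variance $\Phi_\ell(e_{k+1})=d_{k+1}$. This proves the claim.

In particular, $\|x^{j+1}-\bar x^{K+1}\|^2\approx\Phi_r(d_K)$ for all $j>K$. Lemma 5 completes the proof. ∎

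### 7.8. Proof of Lemma 7

**Global phase.** Put $\alpha=\theta_*/t_*$. By (10), $R(t,\alpha t)$ lies between $t$ and $t_*$. Moreover, $|\log(R(t,\alpha t)/t)|$ is bounded away from zero outside any neighborhood of $t_*$. Rule (9) does at least as well as this choice. So $|\log(t_k/t_*)|$ never increases, and $t_k$ enters any prescribed neighborhood of $t_*$ within $C(1+\Lambda)$ steps.

**Local phase.** We show that $D=\partial_tR(t_*,\theta_*)$ satisfies $|D|<\sqrt\rho$. Put
$$U=\frac{S_{\theta_*}(X+t_*Z)-X}{t_*},\qquad I=\mathbf 1\{|X+t_*Z|>\theta_*\}.$$
Then $D=\bar{\mathbb E}\,UZI$, $\bar{\mathbb E}I=\rho$ and $\bar{\mathbb E}U^2\le1$.

Condition on $X/t_*=x$, and assume $x\ge0$ by symmetry. The variable $U$ equals $Z-\alpha$ for $Z>\alpha-x$, equals $Z+\alpha$ for $Z<-\alpha-x$, and equals $-x$ otherwise. With $\varphi$ the standard normal density, integration gives
$$\mathbb E_Z\,UZI=\mathbb E_ZI-x\big(\varphi(\alpha-x)-\varphi(\alpha+x)\big)\le\mathbb E_ZI.$$
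Hence $D\le\rho<\sqrt\rho$.

For the lower bound, let $z=(\alpha-x)_+$ and $\kappa=\alpha-z=\min(x,\alpha)$. The product $UZI$ is negative only when $z<Z<\alpha$, and there it is at least $-\kappa Z$. Thus $-\mathbb E_ZUZI\le\kappa\varphi(z)$.

On $\{Z<z\}$ we have $|U|\ge\kappa$, and on $\{Z>z\}$ we have $I=1$. The Cauchy–Schwarz inequality, which is strict here, gives
$$\varphi(z)=\operatorname{Cov}(Z,\mathbf 1_{Z>z})<\sqrt{\mathbb P(Z<z)\,\mathbb P(Z>z)}.$$
Combining these facts,
$$-\mathbb E_ZUZI<\sqrt{\mathbb E_ZU^2\cdot\mathbb E_ZI}.$$
This also holds at $x=0$, where the left side is negative. Averaging over $X$ and applying Cauchy–Schwarz again gives $-D<\sqrt\rho$.

Fix $\rho_1\in(|D|,\sqrt\rho)$. Near $t_*$, the choice $\theta=\theta_*$ contracts $|\log(t/t_*)|$ by the factor $\rho_1$, and hence so does rule (9). Finally, $|\theta_k-\theta_*|\le\alpha|t_k-t_*|$, and $\beta$ is locally Lipschitz. ∎

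### 7.9. Proof of Theorem 3

The update (8) commutes with translations of the objective, so it suffices to treat $F$. Apply Lemma 3 to the model's own queries, run for any fixed number of rounds. Define
$$z_k=\mathbf Ax_k-b+\beta_kz_{k-1},\qquad z_{-1}=0.$$
Then $v_k=\mathbf A^\top z_k$, and $z_k$ lies in the span of the left queries.

**Step 1: the schedule tracks the iterates.** We prove by induction that
$$\mathbf H^\top(x_k-x^\natural)\approx-\beta_kz_{k-1},\qquad\sigma^2+\|x_k-x^\natural\|^2\approx t_k^2.\tag{12}$$
The first relation and (5) imply
$$z_k\approx\mathbf G(x_k-x^\natural)-w.\tag{13}$$
The vectors $g_l$ are asymptotically orthonormal and orthogonal to $w$. Hence $\|z_k\|^2\approx\sigma^2+\|x_k-x^\natural\|^2$ and $\mathbf G^\top z_k\approx x_k-x^\natural$. Using (5) again,
$$v_k\approx\mathbf Hz_k+x_k-x^\natural,\qquad x_{k+1}\approx S_{\theta_k}(x^\natural-\mathbf Hz_k).\tag{14}$$

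At $k=0$, the first relation in (12) holds because $x_0-x^\natural$ is independent of all the $h_l$. Then (14) gives $\|v_0\|^2\approx\|z_0\|^2/\delta+\|x_0-x^\natural\|^2$. The second relation follows from the definition of $t_0$. In particular, Lemma 7 applies with probability tending to one, and the schedule stays in a compact set.

If (12) holds at $k$, then $\|z_k\|\approx t_k$. Apply Lemma 4 to (14), including $\theta_k$ among the parameters. Stein's identity gives $\mathbf H^\top(x_{k+1}-x^\natural)\approx-\beta(t_k,\theta_k)z_k$. The second moment gives $\sigma^2+\|x_{k+1}-x^\natural\|^2\approx R(t_k,\theta_k)^2$. This is (12) at $k+1$.

**Step 2: the steps contract.** Put $\Delta_k=\|x_k-x_{k-1}\|$. By (13), $\Delta_k\approx\|z_k-z_{k-1}\|$. For $k\ge k_0$, set $z_k'=t_*z_k/\|z_k\|$. Lemma 7 and (14) give
$$\|z_k'-z_k\|+\big\|x_{k+1}-S_{\theta_*}(x^\natural-\mathbf Hz_k')\big\|\le C\rho_1^{\,k-k_0}+o(1).$$
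Lemmas 1(a) and 4, with $\eta(y)=S_{\theta_*}(y/a)$, give
$$\big\|S_{\theta_*}(x^\natural-\mathbf Hz_k')-S_{\theta_*}(x^\natural-\mathbf Hz_{k-1}')\big\|\le\sqrt\rho\,\|z_k'-z_{k-1}'\|+o(1).$$
Therefore
$$\Delta_{k+1}\le\sqrt\rho\,\Delta_k+C\rho_1^{\,k-k_0}+o(1)\qquad(k>k_0).$$
Also $\Delta_{k_0+1}\le t_{k_0}+t_{k_0+1}+o(1)\le C+o(1)$. Since $\rho_1<\sqrt\rho$, it follows that
$$\Delta_k\le C\rho^{(k-k_0)/2}+o(1)\qquad(k>k_0).\tag{15}$$

**Step 3: the objective gap.** The vector $(\lambda/\theta_k)(x_k-v_k-x_{k+1})$ belongs to $\partial r(x_{k+1})$. Adding $\nabla f(x_{k+1})=v_{k+1}-\beta_{k+1}v_k$ gives
$$\zeta_{k+1}=(v_{k+1}-v_k)+\Big(1-\beta_{k+1}-\frac\lambda{\theta_k}\Big)v_k+\frac\lambda{\theta_k}(x_k-x_{k+1})\in\partial F(x_{k+1}).$$
For $k\ge k_0$ we have $\|v_k\|\le C+o(1)$ and $\|v_{k+1}-v_k\|\le C\Delta_{k+1}+o(1)$. By (4) and Lemma 7, the middle coefficient is at most $C\rho_1^{k-k_0}$ in absolute value. So $\|\zeta_k\|\le C\rho^{(k-k_0)/2}+o(1)$ for $k>k_0$.

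For any fixed $J>K$, convexity and (15) give
$$\begin{aligned}
F(x_K)-F(x^*)&\le\|\zeta_K\|\,\|x_K-x_J\|+\|\zeta_J\|\,\|x_J-x^*\|\\
&\le C\rho^{K-k_0}+C\rho^{(J-k_0)/2}+o(1).
\end{aligned}$$
Here $\|x_J-x^*\|$ is bounded by (12) and Lemma 2. Taking $J=2K$ proves the theorem. ∎

### 7.10. Proof of Theorem 4

Start at the minimizer $x_0=0$ of $r$, and put $t_0^2=\gamma^2+\sigma^2$.

**Estimating the moments.** Query $v=\nabla f(0)$ and $\nabla f(v)$. These determine $\|\mathbf Av\|^2=\langle v,\nabla f(v)-v\rangle$. Equations (5), (13) and (14) give
$$z_0\approx-\mathbf Gx^\natural-w,\qquad v\approx\mathbf Hz_0-x^\natural,\qquad\mathbf Av\approx\mathbf Gv+z_0/\delta.$$
Since $\langle\mathbf Gv,z_0\rangle\approx\gamma^2$, we obtain
$$\|v\|^2\approx t_0^2/\delta+\gamma^2,\qquad\|\mathbf Av\|^2\approx(1+1/\delta)\|v\|^2+\gamma^2/\delta.$$
Solving these equations, with $m/n$ in place of $\delta$, gives consistent estimates of $\gamma^2$, $t_0^2$ and $\sigma^2$. We truncate them at zero.

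**Estimating the signal law.** By Lemma 4, the empirical law of the entries of $-v$ converges weakly to the law of $X+t_0Z$. Consider laws with second moment at most $(m/n)\hat\gamma^2+1$. Choose one whose convolution with $N(0,\hat t_0^2)$ is closest to that empirical law in bounded-Lipschitz distance, up to an error $1/n$.

These candidates form a tight family, which contains the law of $X$ with probability tending to one. Gaussian convolution is continuous and injective. Hence the chosen law converges weakly to that of $X$, in probability.

The functions $R^2$ and $\beta$ are integrals of bounded continuous functions of $X$, locally equicontinuous in $(t,\theta)$. Their plug-in estimates therefore converge locally uniformly.

**Estimating the fixed point.** Let $(\hat t,\hat\theta)$ solve (4) for the estimated distribution. With probability tending to one, this pair exists by Lemma 2 and stays in a compact subset of $(0,\infty)^2$, for the following reasons.

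- The bound on $T$ in Sec. 7.2 bounds $\hat t$ from above.
- Equation (4) gives $\hat\theta\ge\lambda$. It also bounds $\hat\theta$ from above, because $\beta\to0$ as $\theta\to\infty$, uniformly over bounded $t$ and tight signal laws.
- For $\theta\ge\lambda$, we have $R(t,\theta)\ge(\sigma^2+\bar{\mathbb E}\min(X^2,\lambda^2))^{1/2}-t/\sqrt\delta$. This bounds $\hat t$ away from zero.

Every limit point solves the true system (4). By uniqueness, $(\hat t,\hat\theta)\approx(t_*,\theta_*)$.

**Running the model.** Run (8)–(9) from $\hat t_0$ with the estimated quantities. Over any fixed horizon, induction and continuity show that the schedule is within $o(1)$ of an exact schedule (9) started at $t_0$, for some resolution of ties. The proof of Theorem 3 is unaffected by $o(1)$ changes in the schedule, and its constants do not depend on how ties are resolved.

The extra gradient and the fixed delay $k_0$ are absorbed into $C$. So are the finitely many small values of $K$, for which the iterates, and hence the gaps, are bounded. ∎
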